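# Two Restarted Scaling BFGS Algorithms for Locally Injective Symmetric Equations with Singular Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scaling BFGS algorithms of Guo and Wan for symmetric equations $F(x)=0$ satisfy $\liminf\|F(x_k)\|=0$ when a level set is bounded and the Jacobian is uniformly nonsingular. We develop restarted versions that do not need nonsingularity. They use only values of $F$ and no problem constants. Let $F$ be continuously differentiable, with a symmetric Jacobian and a bounded level set. Then the residual tends to zero whenever $F$ is injective near each stationary point of $\|F\|^2$ in the level set that is not a solution. The original algorithms can fail under this hypothesis. The result extends to nondifferentiable gradient maps that are locally Lipschitz and locally injective, or that locally satisfy $m\|u-v\|^q\le\|F(u)-F(v)\|\le M\|u-v\|^\nu$ with $q\ge1$ and $q/(q+1)<\nu\le1$. If these inequalities hold with uniform constants, the number of evaluations needed to reach $\|F\|\le\varepsilon$ has a polynomial bound in $1/\varepsilon$ that is independent of the dimension. For $\nu=1<q$ the bound is $O(\varepsilon^{-2(q-1)})$. It remains valid when the lower inequality is imposed only for $v=u+\alpha F(u)$ with small $\alpha>0$, and on this larger class no deterministic method has a better dimension-free order.

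**Keywords:** symmetric nonlinear equations; BFGS method; singular Jacobian; global convergence; evaluation complexity

**MSC:** 65H10; 90C53; 90C60

## 1. Introduction

We consider the system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and is locally the gradient of a function whose values are not available. For continuously differentiable $F$, this means that the Jacobian $J(x)$ is symmetric. Saddle point problems, Karush–Kuhn–Tucker systems and many discretized boundary value problems have this form. We assume neither monotonicity nor a known splitting into minimizing and maximizing variables.

Li and Fukushima [2] used symmetry to approximate the gradient of $f=\frac12\|F\|^2$ by a difference quotient, and obtained a globally convergent Gauss–Newton-based BFGS method. Gu et al. [3] gave a norm descent variant, and Zhou [4] adapted the modified BFGS update. Zhou and Shen [5] and Liu and Feng [6] treated large-scale problems by conjugate gradient methods. Guo and Wan [1] introduced two scaling BFGS algorithms, MSBFGS and MSBFGS2. Their Theorems 1 and 2 state that $\liminf\|F(x_k)\|=0$ if (1) is solvable, a level set of $f$ is bounded, and $J$ is continuous, symmetric, bounded and uniformly nonsingular on an open convex set containing that level set.

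Evaluation bounds came later. Grapiglia and Chorobura [7] obtained them for derivative-free methods when the Jacobian is Lipschitz continuous. The closest results to ours are those of Su, Zhang and Zhao [8,9]. For gradient maps with $m\|u-v\|\le\|F(u)-F(v)\|\le M\|u-v\|$ on $\mathbb R^n$, they pair two Moreau envelopes and reach $\|F\|\le\varepsilon$ in $O((M/m)^2\log(\|F(x_0)\|/\varepsilon))$ evaluations [8]. In [9], they prove a dimension-free linear rate for alternating gradient descent and ascent steps, again under uniform nondegeneracy.

To our knowledge, the existing guarantees that such methods reach a solution of (1) all exclude *spurious stationary points*, that is, points where $J(x)F(x)=0$ but $F(x)\ne0$. Such a point is present already for $F(x)=1+x^3$. Our purpose is to allow these points and still converge to a solution. We prove the following.

- With a bounded level set, nonsingularity can be replaced by injectivity near the spurious stationary points, and $F$ may be nondifferentiable under the local Lipschitz or Hölder conditions of Assumption 2 (Theorem 1). These hypotheses are strictly weaker than those of [1,8].
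- Under uniform Hölder-type bounds with $\nu>q/(q+1)$, the evaluation complexity is polynomial in $1/\varepsilon$ and independent of $n$ (Theorem 2). The new cases are $q>1$ and $\nu<1$.
- For $\nu=1<q$, this complexity has optimal order among deterministic methods on the class defined by Assumption 3 (Theorem 3).

These results concern modified algorithms. Problem 1 below shows that the original ones do not converge under our hypotheses for every permitted choice of parameters.

Section 2 develops the algorithms, and Section 3 analyzes their convergence. Section 4 contains examples and the lower bound, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $F_k=F(x_k)$. We say that $F$ is a gradient on a ball if $F=\nabla\varphi$ for some $C^1$ function $\varphi$ defined near that ball.

## 2. Development of Algorithms

The difference quotient of [2] is

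$$g(x,\alpha)=\frac{w(x,\alpha)}{\alpha},\qquad w(x,\alpha)=F(x+\alpha F(x))-F(x).\tag{2}$$

In [1], $\alpha$ is the previous step length, and $g$ serves as an approximation of $\nabla f=JF$. At a spurious stationary point this approximation vanishes as $\alpha\to0$. For fixed $\alpha$, however, $g(x,\alpha)$ cannot vanish if $F$ is injective and $F(x)\neq0$. We therefore keep $\alpha$ fixed during a run of iterations and measure progress by

$$f_\alpha(x)=\int_0^1F(x+\tau\alpha F(x))^TF(x)\,d\tau-\tfrac12\|F(x)\|^2 .\tag{3}$$

If $F=\nabla\varphi$ near the segment of integration, then

$$\alpha f_\alpha(x)=\varphi(x+\alpha F(x))-\varphi(x)-\tfrac\alpha2\|F(x)\|^2 .\tag{4}$$

For smooth $F$, this gives $\nabla f_\alpha(x)=(I+\alpha J(x))g(x,\alpha)$. The function $f_\alpha$ appears only in the analysis and is never evaluated.

We take the candidate directions from [1]. Let $z_i$ be the iterates of a run, $s_i=z_{i+1}-z_i$ and $g_i=g(z_i,\alpha)$. The MSBFGS candidate is $\tilde d_i=-B_i^{-1}g_i$, where $B_0=I$ and

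$$B_{i+1}=B_i-\frac{B_is_is_i^TB_i}{s_i^TB_is_i}+\gamma_i\frac{\delta_i\delta_i^T}{\delta_i^Ts_i},\qquad \gamma_i=\frac{\delta_i^Ts_i}{\|\delta_i\|^2}.\tag{5}$$

Here $\bar\delta_i=g_{i+1}-g_i$ and

$$\delta_i=\bar\delta_i+\Big(\max\Big\{0,-\frac{\bar\delta_i^Ts_i}{\|s_i\|^2}\Big\}+t\|F(z_i)\|^r\Big)s_i,$$

with parameters $t,r>0$. Since $\delta_i^Ts_i>0$, every $B_i$ is positive definite.

For the MSBFGS2 candidate, put $s=s_{i-1}$ and $\delta=F\big(z_{i-1}+F(z_i)-F(z_{i-1})\big)-F(z_{i-1})$. If $i=0$ or $\delta^Ts\le0$, set $\tilde d_i=-g_i$. Otherwise, set

$$\tilde d_i=-g_i+\Big(\frac{\delta^Tg_i}{\delta^Ts}-\frac{2\|\delta\|^2s^Tg_i}{(\delta^Ts)^2}\Big)s+\frac{s^Tg_i}{\delta^Ts}\,\delta .\tag{6}$$

Fix $c,\rho_1\in(0,1)$ and $\Gamma,\bar\alpha>0$. The two methods differ only in whether they use (5) or (6).

**Algorithm 1** (one run from $x$, with parameter $\alpha$ and budget $N$)

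- **Step 0.** Set $z_0=x$ and $i=0$.
- **Step 1.** Compute $g_i$. If $g_i=0$, return failure.
- **Step 2.** Compute $\tilde d_i$ by (5) or (6). If $\tilde d_i\ne0$ and $g_i^T\tilde d_i\le-c\|g_i\|\|\tilde d_i\|$, set $d_i=\tilde d_i$. Otherwise set $d_i=-g_i$.
- **Step 3.** If $\|d_i\|\le\Gamma\|F(z_i)\|$ and $\|F(z_i+d_i)\|\le\rho_1\|F(z_i)\|$, take the *unit step* $s_i=d_i$. Otherwise take the *short step* $s_i=\alpha^2\|g_i\|\,d_i/\|d_i\|$. Set $z_{i+1}=z_i+s_i$.
- **Step 4.** If $\|F(z_{i+1})\|\le\frac12\|F(x)\|$, return $z_{i+1}$ with success. If $\|F(z_{i+1})\|>2\|F(x)\|$ or $i+1=N$, return failure. Otherwise increase $i$ by one and go to Step 1.

**Algorithm 2** (restarted scaling BFGS algorithm)

- **Step 0.** Choose $x_0$ and $\varepsilon\ge0$. Set $k=0$.
- **Step 1.** If $\|F_k\|\le\varepsilon$, stop.
- **Step 2.** For $\ell=0,1,2,\dots$, and for $j=1,\dots,\lfloor2^{\ell/2}\rfloor$ within each $\ell$, call Algorithm 1 from $x_k$ with $\alpha=2^{1-j}\bar\alpha$ and $N=\lfloor2^\ell/j^2\rfloor$. Stop at the first success, and let $x_{k+1}$ be the returned point.
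- **Step 3.** Increase $k$ by one and go to Step 1.

**Remark 1.** An iteration of Algorithm 1 costs at most four evaluations of $F$. With (6), the storage is $O(n)$. The analysis uses the candidates only through the tests in Steps 2 and 3, so it applies to other directions as well.

**Remark 2.** For $d_i=-g_i$, the short step is an ascent step on $\varphi$ followed by a descent step. This is a cycle of the type studied in [9], and Shugart and Altschuler [10] related such paired steps to descent on $f$. The idea of combining ascent and descent into a merit function comparable with $f$ is taken from [8]. Formula (4) is an explicit relative of that function and of the forward–backward envelope [11]. We claim no novelty for this device in the bi-Lipschitz case. The search over parameters and budgets is in the spirit of [13].

## 3. Convergence of Algorithms

Assume $F_0\ne0$. Fix any $R>\|F_0\|$, and define

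$$\Omega=\{x:\|F(x)\|\le R\},\qquad \theta=\tfrac18\min\{c,\ 1-\rho_1^2,\ 1-\|F_0\|^2/R^2\}.\tag{7}$$

Neither $R$ nor $\theta$ is used by the algorithms.

**Assumption 1.** The set $\Omega$ is bounded.

**Assumption 2.** Each $\bar x\in\Omega$ with $F(\bar x)\ne0$ is the center of a ball $U$ on which $F$ is a gradient and at least one of the following holds:

- **(a)** $F$ is continuously differentiable on $U$, and $J(\bar x)F(\bar x)\ne0$;
- **(b)** $F$ is Lipschitz continuous and injective on $U$;
- **(c)** for some $m,M>0$, $q\ge1$ and $\nu\in(q/(q+1),1]$,
$$m\|u-v\|^q\le\|F(u)-F(v)\|\le M\|u-v\|^\nu\qquad(u,v\in U).\tag{8}$$

The case and the constants may change with $\bar x$. Nothing beyond continuity is required at solutions, and we do not assume that a solution exists.

Since $f_\alpha$ need not be differentiable, we work with finite increments. Call $(x,\alpha)$ **admissible** if $w=w(x,\alpha)\neq0$, $F$ is a gradient on $B(x,2\alpha\|F(x)\|)$, and

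$$\|F(u)-F(v)\|\le\theta\max\{\|w\|,\ \|u-v\|/\alpha\}\qquad\text{for all }u,v\in B(x,2\alpha\|F(x)\|).\tag{9}$$

As in universal gradient methods [12], this is a Lipschitz condition up to a tolerance. Here the tolerance is the size of $w$ itself. If $F$ is $\nu$-Hölder with constant $M$ on the ball, then (9) follows from

$$M\alpha^\nu\le\theta\|w\|^{1-\nu}.\tag{10}$$

Indeed, (10) gives $M\|u-v\|^\nu\le\theta\|w\|^{1-\nu}(\|u-v\|/\alpha)^\nu$, and a weighted geometric mean is at most the maximum.

**Lemma 1.** *Let $(x,\alpha)$ be admissible and $w=w(x,\alpha)$. Then:*

1. $\|w\|\le\theta\|F(x)\|$.
2. *If $\|s\|\le\alpha\|w\|$, then $|f_\alpha(x+s)-f(x+s)|\le2\theta f(x+s)$.*
3. *If $\|s\|=\alpha\|w\|$ and $w^Ts\le-c\|w\|\|s\|$, then $f_\alpha(x+s)\le f_\alpha(x)-\frac c2\|w\|^2$.*

**Proof.** Put $y=x+\alpha F(x)$. Applying (9) to $x$ and $y$ gives $\|w\|\le\theta\max\{\|w\|,\|F(x)\|\}$. Since $w\ne0$ and $\theta<1$, the first statement follows.

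Let $\|s\|\le\alpha\|w\|$, and put

$$x'=x+s,\qquad e=F(x')-F(x),\qquad y'=x'+\alpha F(x').$$

The point $x'$ lies in the ball of (9), so $\|e\|\le\theta\|w\|$. Consequently,

$$\|F(x')\|\ge(\theta^{-1}-\theta)\|w\|\ge\|w\|,\qquad \|y'-x\|\le(1+\theta+\theta^2)\alpha\|F(x)\|.$$

Thus all four points $x,y,x',y'$ lie in that ball. For $\tau\in[0,1]$, (9) yields

$$\|F(x'+\tau\alpha F(x'))-F(x')\|\le\theta\|F(x')\|.$$

By (3), $|f_\alpha(x')-f(x')|\le\theta\|F(x')\|^2$. This is the second statement.

For the third statement, let $p=y'-y=s+\alpha e$, so that $\|p\|\le(1+\theta)\alpha\|w\|$. Write

$$\varphi(y')-\varphi(y)=F(y)^Tp+R_1,\qquad \varphi(x')-\varphi(x)=F(x)^Ts+R_2 .$$

Integrating (9) along the two segments gives

$$|R_1|\le\theta(1+\theta)^2\alpha\|w\|^2,\qquad |R_2|\le\theta\alpha\|w\|^2.$$

From (4), we obtain

$$
\begin{aligned}
\alpha\big(f_\alpha(x')-f_\alpha(x)\big)&=F(y)^Tp-F(x)^Ts-\alpha F(x)^Te-\tfrac\alpha2\|e\|^2+R_1-R_2\\
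&=w^Ts+\alpha w^Te-\tfrac\alpha2\|e\|^2+R_1-R_2\\
&\le\alpha\|w\|^2\big(-c+2\theta+\theta(1+\theta)^2\big).
\end{aligned}
$$

Finally, $2\theta+\theta(1+\theta)^2\le4\theta\le c/2$. ∎

**Lemma 2.** *Let $\Delta=\|F_k\|>0$, $\alpha=2^{1-j}\bar\alpha$ for an integer $j\ge1$, and $\chi>0$. Suppose that, for every $z\in\Omega$ with $\|F(z)\|>\Delta/2$, the pair $(z,\alpha)$ is admissible and $\|w(z,\alpha)\|\ge\chi$. Then Step 2 of Algorithm 2 ends after at most*

$$\frac{56\,j^2\Delta^2}{c\chi^2}$$

*evaluations of $F$.*

**Proof.** Consider a run from $x_k$ with this $\alpha$. Note that $\Delta\le\|F_0\|$. We claim that, as long as the run has not succeeded,

$$\|F(z_i)\|\le\min\{R,2\Delta\},\qquad f_\alpha(z_i)\le f_\alpha(x_k)-ic\chi^2/2 .\tag{11}$$

This is clear for $i=0$. Suppose that it holds for $i$. Then $(z_i,\alpha)$ is admissible, so $g_i\ne0$.

If a short step is taken, Lemma 1(3) gives the second inequality in (11) for $i+1$. By Lemma 1(2),

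$$(1-2\theta)f(z_{i+1})\le f_\alpha(z_{i+1})\le f_\alpha(x_k)\le(1+2\theta)f(x_k).$$

The first inequality follows, because (7) implies $(1+2\theta)/(1-2\theta)\le\min\{R^2/\|F_0\|^2,\,4\}$.

If a unit step is taken, the residual decreases, so the first inequality persists. Unless the run now succeeds, $(z_{i+1},\alpha)$ is admissible. Lemma 1(2) with $s=0$ then applies at both points. Together with Lemma 1(1), it gives

$$f_\alpha(z_i)-f_\alpha(z_{i+1})\ge(1-\rho_1^2-4\theta)f(z_i)\ge2\theta\|F(z_i)\|^2\ge\frac{2\chi^2}{\theta}\ge\frac{c\chi^2}2 .$$

This proves (11). In particular, the run can fail only by exhausting its budget.

Before success, $f_\alpha(z_i)>0$, while $f_\alpha(x_k)\le\frac58\Delta^2$. Hence $i<5\Delta^2/(4c\chi^2)$. Since $\chi\le\theta\Delta\le\Delta/8$, every budget $N\ge N_*=\lfloor2\Delta^2/(c\chi^2)\rfloor$ ensures success.

Let $\ell$ be the least nonnegative integer with $2^\ell\ge j^2N_*$. Round $\ell$ contains a run with our $\alpha$ and a budget of at least $N_*$. The budgets of rounds $0,\dots,\ell$ sum to at most $(\pi^2/6)2^{\ell+1}<7j^2N_*$. Each iteration costs at most four evaluations, and the bound follows. ∎

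**Lemma 3.** *Suppose that Assumptions 1 and 2 hold, and let $0<\Delta\le R$. For every sufficiently small $\alpha>0$, the pair $(z,\alpha)$ is admissible for all $z$ in*

$$K=\{z:\Delta/2\le\|F(z)\|\le R\},$$

*and $\min_K\|w(\cdot,\alpha)\|>0$.*

**Proof.** Fix $\bar x\in K$ and its ball $U$. For $z\in K$ near $\bar x$ and small $\alpha$, we have $B(z,2\alpha\|F(z)\|)\subset U$.

In case (a), $F$ is Lipschitz on $U$, and

$$g(z,\alpha)=\int_0^1J(z+\tau\alpha F(z))F(z)\,d\tau\to J(\bar x)F(\bar x)\ne0\qquad\text{as }(z,\alpha)\to(\bar x,0).$$

In case (b), $w(z,\alpha)\ne0$ by injectivity, since $F(z)\ne0$. In both cases, (10) holds with $\nu=1$ once $\alpha\le\theta/M$, where $M$ is a Lipschitz constant on $U$.

In case (c), $\|w(z,\alpha)\|\ge m(\alpha\Delta/2)^q>0$. Hence (10) holds once

$$\alpha^{\nu-q(1-\nu)}\le\theta M^{-1}\big(m(\Delta/2)^q\big)^{1-\nu}.\tag{12}$$

The exponent on the left is positive, so this is true for small $\alpha$.

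The set $K$ is compact, and a finite cover gives a common range of $\alpha$. For each such $\alpha$, the function $w(\cdot,\alpha)$ is continuous and has no zero on $K$. ∎

We can now prove the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and run Algorithm 2 with $\varepsilon=0$ and either (5) or (6). Then Step 2 always ends after finitely many evaluations. Either the algorithm stops at a solution of (1), or*

$$\lim_{k\to\infty}\|F_k\|=0 .$$

*In the latter case, $\{x_k\}$ is bounded and all its accumulation points solve (1). If (1) has only finitely many solutions, the whole sequence converges.*

**Proof.** Let $F_k\ne0$. Lemma 3 with $\Delta=\|F_k\|$ supplies $j$ and $\chi$ that satisfy the hypotheses of Lemma 2. Thus $x_{k+1}$ is produced, and $\|F_{k+1}\|\le\frac12\|F_k\|$. All $x_k$ lie in the compact set $\Omega$, and $F$ is continuous. This proves every assertion except the last.

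Suppose that there are finitely many solutions. Choose $\delta>0$ such that distinct solutions are more than $3\delta$ apart. The iterates of the successful run from $x_k$ satisfy $\|F(z_i)\|\le2\|F_k\|$. By compactness, for large $k$ each of them is within $\delta$ of a solution. Moreover,

$$\|s_i\|\le\max\{2\Gamma\|F_k\|,\ \bar\alpha\|w(z_i,\alpha)\|\}.$$

The right-hand side tends to zero uniformly in $i$ as $k\to\infty$, because $\|\alpha F(z_i)\|\le2\bar\alpha\|F_k\|$ and $F$ is uniformly continuous on bounded sets. Eventually all these steps are shorter than $\delta$. From then on, $x_k$ stays within $\delta$ of one fixed solution, which is its only accumulation point. ∎

**Corollary 1.** *Let $F$ be continuously differentiable with a symmetric Jacobian, and let $\Omega$ be bounded. If $F$ is injective near every spurious stationary point in $\Omega$, then the conclusions of Theorem 1 hold.*

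**Proof.** Case (b) applies at spurious stationary points. Case (a) applies at all other points of $\Omega$ that are not solutions. ∎

Thus $J$ may be singular at solutions and elsewhere, and the degeneracy may even be of infinite order. To obtain rates, we make the hypotheses uniform.

**Assumption 3.** There are $M,m,\hat\alpha>0$, $q\ge1$ and $\nu\in(q/(q+1),1]$ with the following property. For each $x\in\Omega$, $F$ is a gradient and is $\nu$-Hölder with constant $M$ on $B(x,2\hat\alpha R)$, and

$$\|w(x,\alpha)\|\ge m\big(\alpha\|F(x)\|\big)^q\qquad(0<\alpha\le\hat\alpha).\tag{13}$$

For example, this holds for a gradient map that satisfies (8) whenever $\|u-v\|\le4\hat\alpha R$. It does not require $\Omega$ to be bounded. Put $D=\nu-q(1-\nu)>0$ and, for $\Delta>0$,

$$a(\Delta)=\min\Big\{\bar\alpha,\ \hat\alpha,\ \Big[\theta M^{-1}\big(m(\Delta/2)^q\big)^{1-\nu}\Big]^{1/D}\Big\},$$

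$$E(\Delta)=\frac{56\cdot16^q\,\log_2^2\big(4\bar\alpha/a(\Delta)\big)}{c\,m^2\,a(\Delta)^{2q}\,\Delta^{2(q-1)}} .$$

**Theorem 2.** *Suppose that Assumption 3 holds and $0<\varepsilon<\|F_0\|$. Then Algorithm 2 stops after at most*

$$1+\sum_{i\ge0:\ 2^i\varepsilon<\|F_0\|}E(2^i\varepsilon)\tag{14}$$

*evaluations of $F$. This number does not depend on $n$. With all other constants fixed and $\varepsilon\to0$, it is*

$$
\begin{cases}
O\big(\log(1/\varepsilon)\big), & \nu=q=1,\\[2pt]
O\big(\varepsilon^{-2(q-1)}\big), & \nu=1<q,\\[2pt]
O\big(\varepsilon^{-2(q-\nu)/D}\log^2(1/\varepsilon)\big), & \nu<1 .
\end{cases}
$$

**Proof.** Let $\Delta=\|F_k\|>\varepsilon$ and $a=a(\Delta)$. Choose $j$ with $\alpha=2^{1-j}\bar\alpha\in(a/2,a]$, so that $j<\log_2(4\bar\alpha/a)$. For $z\in\Omega$ with $\|F(z)\|>\Delta/2$, (13) gives

$$\|w(z,\alpha)\|\ge\chi:=m(\alpha\Delta/2)^q\ge m(a\Delta/4)^q .$$

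Since $\alpha\le a$, inequality (12) holds, and hence so does (10). By Lemma 2, computing $x_{k+1}$ costs at most $E(\|F_k\|)$ evaluations.

The residual is at least halved each time, so there is a first index $k_*$ with $\|F_{k_*}\|\le\varepsilon$. For $0\le i<k_*$, we have $2^i\varepsilon<\|F_{k_*-1-i}\|\le\|F_0\|$. Since $E$ is nonincreasing, (14) follows.

If $\nu=1$, then $a$ is constant, which gives the first two cases. If $\nu<1$, then $a(\Delta)$ is bounded below on $(0,\|F_0\|]$ by a positive multiple of $\Delta^{q(1-\nu)/D}$. We have

$$\frac{2q^2(1-\nu)}D+2(q-1)=\frac{2(q-\nu)}D>0,$$

so summing a geometric series gives the third case. ∎

For $\nu=1<q$ and $\min\{\bar\alpha,\hat\alpha\}\ge\theta/M$, the bound (14) is at most

$$1+C\,\log_2^2(4\bar\alpha M/\theta)\Big(\frac{M^q}{m\,\varepsilon^{q-1}}\Big)^2,\tag{15}$$

where $C$ depends only on $q$, $c$ and $\theta$. In the setting of [8], (14) has order $(M/m)^2\log(\|F_0\|/\varepsilon)$ for $\bar\alpha\ge\theta/M$, apart from the same squared logarithm, which is the cost of not knowing $M$.

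**Corollary 2.** *Under the assumptions of Theorems 1 and 2 of [1], Algorithm 2 with $\varepsilon=0$ either stops at a solution or generates a sequence converging to one. It reaches $\|F_k\|\le\varepsilon$ within $O(\log(1/\varepsilon))$ evaluations.*

**Proof.** The level set of [1] is $\Omega$ with $R=e^{\eta/2}\|F_0\|$ for some $\eta>0$. Nonsingularity gives Assumption 2(a). It also makes the solutions isolated, and hence finite in number. So Theorem 1 applies.

The Jacobian is bounded and uniformly continuous on a compact neighborhood of $\Omega$, and it satisfies $\|J(x)p\|\ge m_0\|p\|$ there for some $m_0>0$. For small $\alpha$, therefore, $\|w(x,\alpha)\|\ge\frac12m_0\alpha\|F(x)\|$ on $\Omega$. Theorem 2 applies with $\nu=q=1$. ∎

## 4. Analytical Tests

We first give three problems covered by Theorem 1, and then test the sharpness of Theorem 2.

**Problem 1** (failure of the original algorithms). Let $F(x)=1+x^3/100$ on $\mathbb R$ and $x_0=1$. This map is smooth and injective, and has bounded level sets, so Corollary 1 applies.

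In [1], $x_{k+1}=x_k+\alpha_kd_k$ with $0<\alpha_k\le1$. MSBFGS takes $\alpha_k=1$ if $\|F(x_k+d_k)\|\le\rho_1\|F_k\|$. Otherwise it requires

$$\|F_{k+1}\|^2\le(1+\eta_k)\|F_k\|^2-\sigma_1\|\alpha_kF_k\|^2-\sigma_2\|\alpha_kd_k\|^2 .$$

MSBFGS2 requires $f(x_{k+1})\le(1+\eta_k)f(x_k)-\sigma\|\alpha_kd_k\|^2$. Choose the permitted values

$$\rho_1=\sigma_2=\tfrac12,\qquad\sigma=\tfrac14,\qquad B_0=\alpha_{-1}=1,\qquad\eta_k=4^{-k-2}.$$

In one dimension, both methods give $d_k=-g(x_k,\alpha_{k-1})$, except that MSBFGS2 starts with $d_0=-F_0$.

We show by induction that $2^{-k}\le x_k\le1$. If this holds for $x=x_k$, then $0<g(x,\alpha_{k-1})<0.13$. Hence the unit-step test of MSBFGS fails, and $u=x_k-x_{k+1}\in(0,1.01]$ for both methods. Both line searches imply

$$\tfrac12u^2\le F(x)^2-F(x-u)^2+\eta_kF(x)^2\le0.07xu+0.03u^2+1.03\eta_k .$$

If $u>x/2$, this gives $0.33u^2\le1.03\eta_k$. Then $x^2<4u^2<16\eta_k=4^{-k}$, a contradiction. Thus $x_{k+1}\ge x_k/2$, and $F_k>1$ for all $k$ in both original algorithms.

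**Problem 2** (a singular indefinite system). For any $\psi\in C^2(\mathbb R)$, let

$$F(x)=\big(\psi'(x_1)+x_2,\ x_1,\ 1+x_3^3\big)^T .$$

This map has a symmetric, indefinite Jacobian and bounded level sets, and it is injective. The point $(0,-\psi'(0),0)^T$ is a spurious stationary point. Corollary 1 gives convergence from every starting point, including this one.

**Problem 3** (a family that includes non-Lipschitz systems). Let $x=(y,z)$, $p>3/2$ and $F=\nabla\varphi$, where

$$\varphi(x)=\tfrac1p\sum_i|y_i|^p-\tfrac1p\sum_j|z_j|^p+y^TAz-b^Tx .$$

With $S=\operatorname{diag}(I,-I)$ and $\omega(\tau)=\operatorname{sign}(\tau)|\tau|^{p-1}$, we have

$$(u-v)^TS\big(F(u)-F(v)\big)=\sum_i\big(\omega(u_i)-\omega(v_i)\big)(u_i-v_i).$$

Hence $F$ is injective, and taking $v=0$ shows that its level sets are bounded. For $p\ge2$, Assumption 2(b) holds. For $3/2<p<2$, the map is not locally Lipschitz, but Assumption 2(c) holds with $q=1$ and $\nu=p-1$. The same is true after an unknown orthogonal change of variables that hides the splitting.

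We now turn to the lower bound. The next lemma embeds a minimization problem satisfying the Polyak–Łojasiewicz inequality into a symmetric equation.

**Lemma 4.** *Let $h\ge0$ be a smooth function with a unique zero $z^*$. Suppose that $\|\nabla^2h\|\le1/8$ and $\|\nabla h\|^2\ge2\mu^2h$ for some $\mu\in(0,1]$. For $x=(y,z)$ with $y\in\mathbb R$, put*

$$\varrho(x)=\big(y^2+2h(z)\big)^{1/2},\qquad G=\nabla(y\varrho).$$

*Then $G$ is 4-Lipschitz, $\varrho\le\|G\|\le2\varrho$, and*

$$\|G(x+\alpha G(x))-G(x)\|\ge\tfrac18\mu\alpha\|G(x)\|\qquad(0<\alpha\le1/16).$$

**Proof.** At $(0,z^*)$, the function $y\varrho$ is differentiable with zero gradient. Elsewhere, set $u=y/\varrho$ and $b=\nabla h/\varrho$. Since $h\ge0$ and $\|\nabla^2h\|\le1/8$, we have $\|\nabla h\|^2\le h/4$. Thus $\|b\|^2\le(1-u^2)/8$. Direct differentiation gives

$$\nabla\varrho=(u,b),\qquad \nabla u=\frac{(1-u^2,\,-ub)}\varrho,\qquad G=\varrho e_1+y\nabla\varrho=\varrho\,(1+u^2,\ ub),$$

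$$\nabla G=e_1\nabla\varrho^T+\nabla\varrho\,e_1^T+u\big(\operatorname{diag}(1,\nabla^2h)-\nabla\varrho\nabla\varrho^T\big).$$

Hence $\|\nabla\varrho\|\le1$, $\|\nabla u\|\le1/\varrho$, $\varrho\le\|G\|\le2\varrho$ and $\|\nabla G\|\le4$. As $G$ is also continuous at $(0,z^*)$, it is 4-Lipschitz.

Fix $x\ne(0,z^*)$. Use the subscript $\tau$ for values at $x+\tau G(x)$, where $0\le\tau\le\alpha$. This segment has length at most $\varrho/8$. Therefore $7\varrho/8\le\varrho_\tau\le9\varrho/8$ and $|u_\tau-u|\le1/7$.

Suppose first that $|u|\ge1/2$. Then $u_\tau$ has the sign of $u$, and $|u_\tau|\ge5/14$. The $\tau$-derivative of the first component of $G_\tau$ is

$$\varrho\big[(3u_\tau-u_\tau^3)(1+u^2)+(1-u_\tau^2)\,u\,b_\tau^Tb\big].$$

It has constant sign and modulus at least $(5/7-1/8)\varrho\ge\varrho/2$. Hence $\|G_\alpha-G\|\ge\alpha\varrho/2$.

Suppose next that $|u|\le1/2$. Then $|u_\tau|\le9/14$, and

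$$\frac{du_\tau}{d\tau}=\frac\varrho{\varrho_\tau}\big[(1-u_\tau^2)(1+u^2)-u_\tau u\,b_\tau^Tb\big]\ge\frac89\Big(\frac{115}{196}-\frac1{16}\Big)\ge\frac49 .$$

The $z$-component of $G_\alpha-G$ equals

$$(u_\alpha-u)\nabla h(z)+u_\alpha\big[\nabla h(z+\alpha u\nabla h(z))-\nabla h(z)\big].$$

Its norm is at least $(4/9-1/16)\alpha\|\nabla h(z)\|$. Since $\|\nabla h(z)\|\ge\mu\varrho\sqrt{1-u^2}\ge\mu\varrho\sqrt3/2$, this is at least $\mu\alpha\varrho/4$.

In both cases, the claim follows from $\|G\|\le2\varrho$. ∎

For $h$ we use a chain function of the kind introduced by Carmon et al. [14] and adapted to the Polyak–Łojasiewicz class by Yue et al. [15]. We combine it with the resisting oracle of [16].

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $q>1$ and $M,m,\varepsilon>0$, and suppose that*

$$N=\Big\lfloor\Big(\frac{M^q}{C_0\,m\,(2\varepsilon)^{q-1}}\Big)^2\Big\rfloor\ge1 .$$

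*For every deterministic method that accesses $F$ only through its values, there is a gradient map $F$ on $\mathbb R^{3N+1}$ such that:*

1. *$\|F(0)\|=3\varepsilon$, and Assumptions 1–3 hold for $x_0=0$ and $R=6\varepsilon$, with $\nu=1$, $\hat\alpha=1/(4M)$ and the given $M,m,q$ in Assumption 3;*
2. *$\|F\|>\varepsilon$ at each of the first $N$ points evaluated by the method.*

**Proof.** *Construction.* Fix smooth functions $A,Q:\mathbb R\to[0,1]$ as follows. The function $A$ is nonincreasing, equals $1$ on $(-\infty,0]$, and equals $0$ on $[1/2,\infty)$. The function $Q$ vanishes outside $(-1/2,1/2)$ and has $Q'(0)=1$.

Let $T=2N$, and let $v_1,\dots,v_T\in\mathbb R^{3N}$ be orthonormal. Put $z^*=\sum_iv_i$, $\zeta_i=v_i^Tz$ and $\zeta_0=\zeta_{T+1}=1$. Define

$$h_0(z)=\tfrac12\|z-z^*\|^2+\sum_{i=1}^TA(\zeta_{i-1})Q(\zeta_i).$$

Its only zero is $z^*$. In the coordinates $\zeta_i$, the Hessian of the sum is tridiagonal with bounded entries. Thus $\|\nabla^2h_0\|\le L_0$ for an absolute constant $L_0\ge1$. Moreover,

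$$\nabla h_0(z)=z+\sum_{i=1}^T\big[-1+A(\zeta_{i-1})Q'(\zeta_i)+A'(\zeta_i)Q(\zeta_{i+1})\big]v_i .\tag{16}$$

If $|\zeta_i|\ge1/2$, then $Q(\zeta_i)=0$ and $v_i^T\nabla h_0=\zeta_i-1$. On the orthogonal complement of the $v_i$, the gradient agrees with $z-z^*$. These components together contribute at most $\frac12\|\nabla h_0\|^2$ to $h_0$.

Each index with $|\zeta_i|<1/2$ contributes at most $9/8+1$. If there is such an index, let $j$ be the first index with $\zeta_j<1/2$. Then $A(\zeta_{j-1})=0$, so (16) gives $v_j^T\nabla h_0<-1/2$. In all cases, therefore,

$$h_0\le\big(\tfrac12+\tfrac{17}2T\big)\|\nabla h_0\|^2\le9T\|\nabla h_0\|^2 .$$

So $h=h_0/(8L_0)$ satisfies the hypotheses of Lemma 4 with $\mu=(288L_0N)^{-1/2}$.

Let $G$ be the resulting map. Set $F(x)=\lambda G(\beta x)$, where $\lambda\|G(0)\|=3\varepsilon$ and $4\lambda\beta=M$. The number $\|G(0)\|=\sqrt{2h(0)}$ does not depend on the $v_i$, so neither do $\lambda$ and $\beta$.

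*The assumptions.* The map $F$ is an $M$-Lipschitz gradient with bounded level sets. With $C_0=32\sqrt{288L_0}$, Lemma 4 gives

$$\|w(x,\alpha)\|\ge\frac{M}{C_0\sqrt N}\,\alpha\|F(x)\|\qquad\big(0<\alpha\le1/(4M)\big).$$

For $x\in\Omega$ and such $\alpha$, we have $\alpha\|F(x)\|\le2\varepsilon/M$. By the choice of $N$, $M/(C_0\sqrt N)\ge m(2\varepsilon/M)^{q-1}$. This proves (13). Away from its zero, $F$ is smooth, and letting $\alpha\to0$ shows that $JF\neq0$. Hence Assumption 2(a) holds as well.

*The resisting oracle.* Suppose that $\zeta_i=0$ for $k\le i\le T$. Then the brackets in (16) vanish for $i>k$. Thus $h_0(z)$ and $\nabla h_0(z)$ are determined by $z$ and $v_1,\dots,v_k$.

When the method makes its $k$-th query $(y^k,z^k)$, with $k\le N$, choose $v_k$ orthogonal to $z^1,\dots,z^k$ and to $v_1,\dots,v_{k-1}$. At the end, choose $v_{N+1},\dots,v_T$ orthogonal to all the $z^k$ and to the preceding $v_i$. The dimension $3N$ permits these choices, and every answer agrees with the final map $F$.

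For $k\le N$, the point $\beta z^k$ has $\zeta_i=0$ for $N\le i\le T$. Hence $h_0(\beta z^k)>T/4$, whereas $h_0(0)\le3T/2$. Since $\|G\|\ge\sqrt{2h}$, we conclude that

$$\|F(y^k,z^k)\|>\frac{3\varepsilon}{\sqrt6}>\varepsilon .\qquad∎$$

**Remark 3.** Theorem 3 matches (15) in its dependence on $M$, $m$ and $\varepsilon$, up to the factor $\log_2^2(4\bar\alpha M/\theta)$. That factor is a constant when $\bar\alpha$ is a fixed multiple of $1/M$. The map constructed above is not injective, so we do not claim optimality on the smaller class defined by (8).

## 5. Conclusions and Future Research

We have modified the scaling BFGS algorithms of [1] by freezing the difference parameter, safeguarding the step, and restarting. For smooth symmetric systems with a bounded level set, the new algorithms drive the residual to zero whenever $F$ is injective near the spurious stationary points. The same holds for the nondifferentiable maps allowed by Assumption 2. Under Assumption 3, the complexity is independent of the dimension, and its order is optimal for $\nu=1<q$.

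We do not know whether the restriction $\nu>q/(q+1)$ is necessary, whether the exponent for $\nu<1$ is sharp, or whether the full inequality (8) permits a smaller exponent than (13). We have not carried out numerical experiments. The practical benefit of the candidates (5) and (6) over $-g_i$ in the restarted method remains to be assessed.

## References

1. Guo, J.; Wan, Z. Two modified single-parameter scaling Broyden–Fletcher–Goldfarb–Shanno algorithms for solving nonlinear system of symmetric equations. *Symmetry* **2021**, *13*, 970.
2. Li, D.; Fukushima, M. A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations. *SIAM J. Numer. Anal.* **1999**, *37*, 152–172.
3. Gu, G.Z.; Li, D.H.; Qi, L.; Zhou, S.Z. Descent directions of quasi-Newton methods for symmetric nonlinear equations. *SIAM J. Numer. Anal.* **2002**, *40*, 1763–1774.
4. Zhou, W. A modified BFGS type quasi-Newton method with line search for symmetric nonlinear equations problems. *J. Comput. Appl. Math.* **2020**, *367*, 112454.
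5. Zhou, W.; Shen, D. Convergence properties of an iterative method for solving symmetric nonlinear equations. *J. Optim. Theory Appl.* **2015**, *164*, 277–289.
6. Liu, J.K.; Feng, Y.M. A norm descent derivative-free algorithm for solving large-scale nonlinear symmetric equations. *J. Comput. Appl. Math.* **2018**, *344*, 89–99.
7. Grapiglia, G.N.; Chorobura, F. Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations. *Comput. Appl. Math.* **2021**, *40*, 259.
8. Su, H.; Zhang, L.; Zhao, J. First-order optimization under uniform nondegeneracy: Geometry, computation, and information. arXiv:2609.06946, 2026.
9. Su, H.; Zhang, L.; Zhao, J. Descent–ascent structure of uniform nondegeneracy. arXiv:2610.06115, 2026.
10. Shugart, H.; Altschuler, J.M. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
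11. Patrinos, P.; Bemporad, A. Proximal Newton methods for convex composite optimization. In *Proceedings of the 52nd IEEE Conference on Decision and Control*, 2013; pp. 2358–2363.
12. Nesterov, Y. Universal gradient methods for convex optimization problems. *Math. Program.* **2015**, *152*, 381–404.
13. Roulet, V.; d'Aspremont, A. Sharpness, restart, and acceleration. *SIAM J. Optim.* **2020**, *30*, 262–289.
14. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* **2020**, *184*, 71–120.
15. Yue, P.; Fang, C.; Lin, Z. On the lower bound of minimizing Polyak–Łojasiewicz functions. arXiv:2212.13551, 2022.
16. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
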